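# Loop Equations for the General Cubic Three-Matrix Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planar limit of the three-matrix model with a general cubic potential, expanded about a nondegenerate Gaussian term. For generic couplings and small 't Hooft parameter, we solve the loop equations for a family of boundary conditions parameterised by an elliptic curve. The disc function of this family is a contour integral on a spectral curve of genus thirteen, and no correlators are left undetermined. We deduce that for every such potential, generic or not, the planar free energy and the moments of degree at most three satisfy algebraic differential equations. Outside a countable union of proper algebraic sets of couplings, the free energy is not D-finite, and hence not algebraic.

## 1 Overview

The planar limit of a multi-matrix integral counts planar graphs decorated by a statistical model. Its loop equations are easy to write down, but they have been solved only for special interactions. In this article we consider

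$$Z=\int dX_1\,dX_2\,dX_3\;e^{-\frac Nt\operatorname{Tr}V},\qquad V=\tfrac12\,m(X,X)+\tfrac13\,T(X,X,X). \tag{1.1}$$

Here $m(X,X)=\sum m_{ij}X_iX_j$, with $m$ symmetric and nondegenerate, and $T(X,X,X)=\sum T_{ijk}X_iX_jX_k$, with $T_{ijk}=T_{jki}$. The seventeen couplings are otherwise arbitrary complex numbers, and the integral is defined by its expansion in $T$. We write

$$\tau(w)=\lim_{N\to\infty}\frac1N\langle\operatorname{Tr}w\rangle,\qquad \mathcal F=\lim_{N\to\infty}\frac1{N^2}\log\frac{Z}{Z|_{T=0}}$$

for the planar moments and free energy.

Extending the method of [2], Kulanthaivelu [1] found algebraic equations for the resolvents of several cubic models, including the three-state Potts model with unequal couplings. These equations contain undetermined correlators. For the symmetric Potts model see also [3, 4]. In all these cubic models the interaction is a sum of at most three cubes of linear forms. A second solved class consists of potentials that are jointly quadratic in two of the matrices. It contains Hoppe's commutator model [5], the six-vertex model [6, 7], the three-colour problem [8] and the $\beta$-deformed Leigh–Strassler model [9]. A generic $T$ lies in neither class, and we know of no earlier solution for it.

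Our approach is to let the boundary condition move with the boundary fugacity. For generic $T$, the pairs of directions $(r_-,r)$ with $T(r_-,r,\cdot)=0$ form an elliptic curve $E=\mathbb C/\Lambda$ [10]. To the pair with coordinate $u$ we attach

$$\ell_u=m(r,r_-)+T(r,r_-,X),\qquad W(u)=\tau\big(\ell_u^{-1}\,\partial_u\ell_u\big). \tag{1.2}$$

Thus $\ell_u$ replaces $z-X$, and the disc function $W$ replaces the resolvent.

**Theorem 1.** *Let $V$ be generic in the sense of Section 2.2, and let $t\neq0$ be small. There is a compact Riemann surface $\Sigma_t$ of genus $13$, on which $du$ is a holomorphic differential, with a meromorphic function $\phi$ such that:*

1. *$\Sigma_t$ is birational to an irreducible curve $F(\phi,d\phi/du)=0$ of bidegree $(60,27)$;*
2. *the expansion of $\phi$ in $t$ is the unique solution of conditions (R1) and (R2) of Section 4.2, which involve only the couplings;*
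3. *$W$ is given in terms of $\phi$ by the contour integral (4.9).*

A series in $t$ is *D-algebraic* if it satisfies a nontrivial polynomial differential equation over $\mathbb C(t)$. It is *D-finite* if it satisfies a linear one.

**Theorem 2.** *For every nondegenerate $m$ and every $T$, the free energy $\mathcal F$ and all moments of degree at most three are D-algebraic in $t$. The orders and degrees of the equations are bounded independently of the couplings. Outside a countable union of proper algebraic sets of couplings, $\mathcal F$ is not D-finite.*

Theorem 2 removes all restrictions on the cubic interaction, and shows that "D-algebraic" cannot then be improved to "algebraic". Theorem 1 concerns the boundaries (1.2); we do not compute the resolvent of an arbitrary linear combination of the matrices. The Potts potentials are not generic, so for them we obtain Theorem 2 only and do not rederive the curve of [1].

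Several ideas come from earlier work. Gluing cuts that differ by a shift is used in [5, 6], and variations by products of resolvents in [11]. Our factorisation (3.2) is an inhomogeneous form of the point-module relations of [10]. The argument of Section 5.1 is of the kind used in Whitham theory [12].

Section 2 fixes notation. Section 3 introduces an effective potential and proves its invariance property. Section 4 derives a quadratic loop equation and proves Theorem 1, and Section 5 proves Theorem 2. The appendices contain the expansions at the poles and the verification of genericity.

## 2 Preliminaries

### 2.1 Loop equations

For $a\in\mathbb C^3$, put $D_a=m(a,X)+T(a,X,X)$ and $\partial_aw=\sum_{w=w'X_iw''}a_i\,w'\otimes w''$. The functional $\tau$ is a trace with $\tau(1)=1$, and it satisfies the planar loop equations [13]

$$\tau(D_a\,w)=t\,(\tau\otimes\tau)(\partial_aw). \tag{2.1}$$

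Each moment is a power series in $t$ whose coefficients are polynomials in $m^{-1}$ and $T$.

For a word of length $k$, a graph with $n$ cubic vertices carries $t^{(k+n)/2}$. The number of labelled planar graphs is at most exponential in $k+n$. Hence $|\tau(w)|\le(c|t|^{1/2})^k$ for some $c$ and all small $t$.

If $\ell$ is an affine form in $X$ with $\ell(0)\neq0$, we define $\ell^{-1}$ and $\log\ell$ by expanding about $X=0$. By the bound above, traces of such expressions are holomorphic in small $t$ and in the coefficients of $\ell$. Equation (2.1) continues to hold, with

$$\partial_a\ell^{-1}=-\big(\ell(a)-\ell(0)\big)\,\ell^{-1}\otimes\ell^{-1}.$$

### 2.2 The elliptic curve

A cyclic trilinear form is the sum of a symmetric and an alternating form, and a smooth ternary cubic has a Hesse normal form. After a linear change of variables, a generic interaction is therefore

$$\alpha X_1X_2X_3+\beta X_1X_3X_2+\tfrac\gamma3\,(X_1^3+X_2^3+X_3^3).$$

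We use the following result of Artin, Tate and Van den Bergh [10, §1]. *Suppose that $\alpha\beta\gamma\ne0$ and that*

$$E:\quad\alpha\beta\gamma\,(x_1^3+x_2^3+x_3^3)=(\alpha^3+\beta^3+\gamma^3)\,x_1x_2x_3$$

*is smooth. Take the flex $(1:-1:0)$ as origin and put $\eta=(\alpha:\beta:\gamma)$. Then the solutions of $T(p,q,\cdot)=0$ in $\mathbb P^2\times\mathbb P^2$ are exactly the pairs $(p,p+\eta)$ with $p\in E$.*

Write $E=\mathbb C/\Lambda$, embedded by a nowhere zero vector $r(u)$ of theta functions of order three. A period multiplies $r(u)$ by the exponential of an affine function of $u$. With $r=r(u)$ and $r_\pm=r(u\pm\eta)$, we have

$$T(r_-,r,\cdot)=T(r,r_+,\cdot)=0.$$

So $T(r,\cdot,\cdot)$ has rank two, with left kernel $\mathbb Cr_+$ and right kernel $\mathbb Cr_-$.

We also assume $6\eta\notin\Lambda$ and $(\alpha+\beta)^3+\gamma^3\neq0$. Then

$$h(u):=T(r,r,r)=\frac{(\alpha+\beta)^3+\gamma^3}{\alpha\beta}\,r_1r_2r_3$$

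has simple zeros at the nine flexes $3u\in\Lambda$, and no others. Define

$$\mu(u)=m(r,r_-),\qquad\nu(u)=\tfrac12m(r,r),\qquad\lambda_u=T(r,r_-,\cdot),$$

$$\ell_u=\mu(u)+\lambda_u(X),\qquad\xi_u=\nu(u)+T(r,r,X).$$

The form $\lambda_u$ vanishes on $r$ and $r_-$, and the form $T(r,r,\cdot)$ vanishes on $r_\pm$. Both are nonzero, because $2\eta\notin\Lambda$.

**Lemma 3.** *There are nonzero constants $C,C'$ such that*

$$\lambda_u=C'\det(r_-,r,\cdot),\qquad h=C\lambda_u(r_+)=C\lambda_{u+\eta}(r_-), \tag{2.2}$$

$$h\,D_r=\xi_u^2+C\,\ell_{u+\eta}\,\ell_u-\Delta,\qquad\Delta(u):=\nu(u)^2+C\mu(u+\eta)\mu(u). \tag{2.3}$$

*Proof.* The forms $\lambda_u$ and $\det(r_-,r,\cdot)$ are nonzero and proportional. Their ratio is entire and elliptic, hence constant.

The bilinear form $h\,T(r,a,b)-T(r,r,a)T(r,r,b)$ vanishes for $a\in\{r,r_+\}$ and for $b\in\{r,r_-\}$. It therefore equals $C\lambda_{u+\eta}(a)\lambda_u(b)$. Again $C$ is entire and elliptic, hence constant. It is nonzero because $T(r,\cdot,\cdot)$ has rank two. Cyclicity gives $\lambda_u(r_+)=\lambda_{u+\eta}(r_-)$, and taking $(a,b)=(r_-,r_+)$ proves (2.2).

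This also proves the quadratic part of (2.3). By (2.2), the linear parts agree on $r,r_+,r_-$, which form a basis when $h\neq0$. The constant parts agree by the definition of $\Delta$. ∎

We call $V$ **generic** if $T$ satisfies the assumptions above and:

- **(G1)** The six zeros $u_j$ of $\mu$ and the twelve zeros of $\Delta$ are simple. These points, the points $u_j-\eta$ and the flexes are pairwise distinct in $E$.
- **(G2)** The values of $\Delta^3/(h')^4$ at the nine flexes are distinct.

Appendix B shows that, for each such $T$, these conditions hold outside a proper algebraic set of $m$. We assume that $V$ is generic until Section 5.2.

The double cover

$$\mathcal C:\quad x^2=\Delta(u)$$

of $E$, where $x$ has the same multipliers as $\nu$, is smooth of genus $7$. On it, $(x-\nu)(x+\nu)=C\mu(u+\eta)\mu(u)$. We mark the points

$$P_j=(u_j,\ \nu(u_j)),\qquad Q_j=(u_j-\eta,\ -\nu(u_j-\eta)).$$

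By (G1), $\nu$ does not vanish at $u_j$ or at $u_j-\eta$.

## 3 General solution strategy

We construct an effective potential whose critical value is a function on $\mathcal C$. The loop equations allow this critical value to be written in several ways. Comparing these expressions will locate its singularities.

### 3.1 The classical potential

Call $(y,y')\in\mathbb C^3\times\mathbb C^3$ *admissible* at $u$ if

$$m(r,\cdot)+T(r,y',\cdot)+T(r,\cdot,y)=0.$$

The second and third terms range over the annihilators of $r_-$ and $r_+$, which together span all linear forms. Admissible pairs therefore exist, and locally they can be chosen holomorphically in $u$. Evaluating the condition on $r_-,r_+,r$ gives

$$\ell_u(y)=0,\qquad\ell_{u+\eta}(y')=0,\qquad x:=\xi_u(y)=-\xi_u(y'). \tag{3.1}$$

We also have

$$T(r,X-y',X-y)=D_r-D_r(y),\qquad h\,D_r(y)=x^2-\Delta. \tag{3.2}$$

For any $s$, the pair $(y+sr,\,y'-sr)$ is again admissible, with $x$ replaced by $x+sh$. Put

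$$I(u,x)=\frac{x^3/3-\Delta(u)\,x}{h(u)^2}.$$

**Lemma 4.** *There is an elliptic function $v$ such that, on the plane $\ell_u(y)=0$ in $\mathbb C^3$,*

$$V(y)=I(u,\xi_u(y))+I(u-\eta,\xi_{u-\eta}(y))+v(u). \tag{3.3}$$

*Let $g$ be the linear combination of the Weierstrass functions $\wp(u-e)$ and $\zeta(u-e)$, over the flexes $e$, with the same principal parts as $v$ at the flexes. Then*

$$g(u)-g(u-\eta)=v(u)+\mathrm{const}. \tag{3.4}$$

*Over each flex, $I+g$ is regular at one point of $\mathcal C$. At the other it has the principal part of $\pm\frac43\Delta^{3/2}/h^2$.*

*Proof.* The directions of the plane are spanned by $r$ and $r_-$. By (2.3) at $u$ and at $u-\eta$, the function $V$ and the sum of the two $I$ terms have equal derivatives in both directions. This defines $v$. It is elliptic, with at most double poles, located at the flexes $e$ and at the points $e+\eta$.

Choose a holomorphic admissible pair near $e$. Apply (3.3) to $y$ at $u$, and to $y'$ at $u+\eta$. By (3.1) and the oddness of $I$ in $x$, both

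$$v(u)+I(u,x)\qquad\text{and}\qquad v(u+\eta)-I(u,x)$$

are regular at $e$. Hence $g(u)-g(u-\eta)-v(u)$ is an elliptic function without poles, which proves (3.4).

By (3.2), one branch satisfies $\sqrt\Delta=x+O(h)$. Since $\partial_xI$ vanishes at $\sqrt\Delta$, the difference $I(u,\sqrt\Delta)-I(u,x)$ is regular. So $I+g$ is regular on this branch. On the other branch it differs by $-2I(u,\sqrt\Delta)=\frac43\Delta^{3/2}/h^2$. ∎

### 3.2 The effective potential

Define

$$S(u,x)=I(u,x)+g(u)+t\,\tau\log(\xi_u+x)-t\,\tau\log\ell_u. \tag{3.5}$$

Its critical points in $x$ satisfy

$$x^2-\Delta+t\,h^2\,\tau\big((\xi_u+x)^{-1}\big)=0. \tag{3.6}$$

A general point of $\mathcal C$ deforms, at fixed $u$, to a unique solution of (3.6). Let $\mathcal S=\sum_kt^k\mathcal S_k$ be the critical value, and set

$$\phi=\frac{d\mathcal S}{du}=\sum_{k\ge0}t^k\phi_k.$$

Then $\mathcal S_0=I+g$ and $\mathcal S_1=\log\big((\nu+x)/\mu\big)$. These change by additive constants along closed paths in $\mathcal C$. For $k\geq2$ the theta multipliers cancel, and $\mathcal S_k$ is a single-valued meromorphic function on $\mathcal C$. Thus every $\phi_k$ is meromorphic on $\mathcal C$.

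Write $[a,b]=\det(r_-,a,b)$. For $n\in\mathbb C^3$ and an admissible pair, put

$$Y_n=[n,X-y],\qquad Y'_n=T(r,X-y',n),$$

$$S_n=I(u,x)+g(u)+t\,\tau\log Y'_n-t\,\tau\log Y_n.$$

We regard $S_n$ as a function of $s$ along the line $(y+sr,\,y'-sr)$.

**Proposition 5.** *At a general point of $\mathcal C$, the critical value of $S_n$ is independent of $n$, as long as $Y_n(0)Y'_n(0)\ne0$ there. It equals $\mathcal S$ up to a constant multiple of $t$.*

*Proof.* Differentiation gives

$$\partial_sS_n=D_r(y)+t\,T(r,r,n)\,\tau(Y_n'^{-1})+t\,[n,r]\,\tau(Y_n^{-1}).$$

The loop equation (2.1) with $a=r$ and $w=Y_n^{-1}Y_n'^{-1}$ therefore reads

$$\tau\big((D_r-D_r(y))\,w\big)=-\tau(w)\,\partial_sS_n.$$

For any vectors $n',b$ we have $n'[n,b]-n[n',b]=[n,n']\,b$ modulo $r_-$. So (3.2) gives

$$Y'_{n'}Y_n-Y'_nY_{n'}=[n,n']\,\big(D_r-D_r(y)\big).$$

The derivative of $S_n$ with respect to $n$, in the direction $n'$, is consequently

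$$t\,\tau\big((Y'_{n'}Y_n-Y'_nY_{n'})\,w\big)=-t\,[n,n']\,\tau(w)\,\partial_sS_n.$$

This vanishes at the critical point. The allowed vectors $n$ form a connected set, which proves independence, up to the branches of the logarithms. Finally, $Y_r=\ell_u/C'$ and $Y_r'=\xi_u+x$. ∎

For $n=r_+$, equations (2.2) and (3.1) give $Y_n=-(\xi_u-x)/(CC')$ and $Y_n'=\ell_{u+\eta}$. Up to a constant multiple of $t$, then, $\mathcal S$ is also the critical value of

$$I(u,x)+g(u)-t\,\tau\log(\xi_u-x)+t\,\tau\log\ell_{u+\eta}. \tag{3.7}$$

We can now locate the singularities of $\mathcal S$.

- Away from the flexes, the zeros of $\Delta$ and the points $u_j$, $u_j-\eta$, it is regular by (3.5).
- Over a flex, (3.6) gives $x=\pm\sqrt\Delta+O(h^2)$, so $\mathcal S-\mathcal S_0$ is regular.
- At the point over $u_j-\eta$ other than $Q_j$, it is regular by (3.5).
- At the point over $u_j$ other than $P_j$, it is regular by (3.7).

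Apart from the branch points of (3.6), only $P_j$ and $Q_j$ remain.

## 4 Generic cubic three-matrix model

### 4.1 The quadratic loop equation

Fix $j$, and let $u$ range over a small annulus about $u_j$. Let $\phi^+(u)$ be the branch of $\phi$ near $P_j$. Let $\phi^-(u)$ be the branch near $Q_j$, evaluated at $u-\eta$. Let $\mathcal O$ be the ring of functions of $u$ and small $t$ that extend holomorphically across the disc enclosed by the annulus. We write $\equiv$ for equality up to adding an element of $\mathcal O$.

**Proposition 6.** *Both $\phi^++\phi^-$ and $(\phi^+-\phi^-)^2$ lie in $\mathcal O$. At $t=0$, the difference $\phi^+-\phi^-$ has a simple zero at $u_j$. Moreover, $\oint(\phi^+-\phi^-)\,du=-4\pi it$.*

*Proof.* By (3.5) and (3.7), $\phi^\pm$ are the derivatives of the critical values

$$\begin{aligned}
\mathcal S^+&=I(u,x)+t\,\tau\log(\xi_u+x)+g(u)-t\,\tau\log\ell_u,\\
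\mathcal S^-&=-I(u-\eta,z)-t\,\tau\log(\xi_{u-\eta}+z)+g(u-\eta)+t\,\tau\log\ell_u.
\end{aligned}\tag{4.1}$$

The critical points $x,z$ are close to $\nu(u)$ and $\nu(u-\eta)$, and they lie in $\mathcal O$. Only the last term in each line is singular. This proves the claims about the sum and the integral.

*Step 1: a normal form.* Put $h_-=h(u-\eta)$ and use the affine coordinates

$$A=h^{-2/3}\xi_u,\qquad B=h_-^{-2/3}\xi_{u-\eta},\qquad L=(hh_-)^{-1/3}\ell_u.$$

The vectors dual to $A$ and $B$ are $h^{-1/3}r$ and $h_-^{-1/3}r_-$. By Lemma 3, the corresponding cyclic derivatives of $V$ have the form

$$\begin{aligned}
D_A&=A^2+B'L+p_0,&B'&=B+p_1+p_2L,\\
D_B&=B^2+LA'+q_0,&A'&=A+q_1+q_2L.
\end{aligned}$$

Here $B'=Ch_-^{1/3}h^{-1}\ell_{u+\eta}$ and $A'=Ch^{1/3}h_-^{-1}\ell_{u-\eta}$. Modulo commutators, it follows that

$$V=\tfrac13(A^3+B^3)+ABL+A\,p(L)+B\,q(L)+U(L), \tag{4.2}$$

where $p=\sum p_iL^i$, $q=\sum q_iL^i$ and $U=\sum U_iL^i$. All coefficients are holomorphic in $u$, and $U_0=v(u)$. The third cyclic derivative is

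$$D_L=AB+p_1A+q_1B+p_2(AL+LA)+q_2(BL+LB)+U'(L).$$

Rescale $x,z$ by $h^{-2/3},h_-^{-2/3}$, keeping their names, and put

$$H=U_0+\Big(\frac{x^3}3+p_0x+t\,\tau\log(A+x)\Big)+\Big(\frac{z^3}3+q_0z+t\,\tau\log(B+z)\Big).$$

A dot will denote $d/du$. In the difference of the two lines of (4.1), the logarithms of $h$ and $h_-$ cancel. Using (3.4), we get

$$\phi^+-\phi^-=\dot H-2\Omega,\qquad\Omega=t\,\tau(\dot LL^{-1}).$$

Since $H\in\mathcal O$, we must show that $\Omega^2\equiv\dot H\Omega$.

*Step 2: the motion of the coordinates.* Write

$$\dot A=a_0+a_1A+a_2B+a_3L,$$

and expand $\dot B$ and $\dot L$ in the same way, with coefficients $b_i$ and $c_i$. Because $V$ does not depend on $u$,

$$D_A\dot A+D_B\dot B+D_L\dot L+A\,\dot p(L)+B\,\dot q(L)+\dot U(L)$$

is a sum of commutators. In the last three terms the dot acts on the coefficients. Comparing cyclic words gives the following relations.

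| Words | Relations |
|---|---|
| $A^3,\ B^3$ | $a_1=b_2=0$ |
| $A^2B,\ AB^2$ | $a_2=-c_1,\quad b_1=-c_2$ |
| $ALB,\ ABL$ | $p_2c_2+q_2c_1=0,\quad c_3=0$ |
| $A^2L,\ B^2L$ | $a_3=c_2-2p_2c_1,\quad b_3=c_1-2q_2c_2$ |
| $A^2,\ B^2$ | $a_0=-p_1c_1,\quad b_0=-q_1c_2$ |
| $AB$ | $c_0+p_1c_2+q_1c_1=0$ |
| $A$ | $\dot p_0=q_0c_2-p_1c_0-U_1c_1$ |
| $B$ | $\dot q_0=p_0c_1-q_1c_0-U_1c_2$ |
| $1$ | $\dot U_0=p_0p_1c_1+q_0q_1c_2-U_1c_0$ |

In particular, with $\epsilon_1=c_2-p_2c_1$ and $\epsilon_2=c_1-q_2c_2$,

$$\dot A=-c_1B'+\epsilon_1L,\qquad\dot B=-c_2A'+\epsilon_2L. \tag{4.3}$$

*Step 3: variations with one resolvent.* Write $\langle w\rangle=\tau(wL^{-1})$ and $\rho=\langle1\rangle$. If a word $w$ begins or ends with $L$, then $\langle w\rangle\equiv0$.

Vary $A$ by $L^{-1}$ and by $BL^{-1}$, and vary $B$ by $L^{-1}$ and by $L^{-1}A$. In each case the right side of (2.1) vanishes, so

$$\begin{aligned}
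\langle A^2\rangle&\equiv-p_0\rho,&\langle A^2B\rangle&\equiv-\langle BLB\rangle-p_0\langle B\rangle,\\
\langle B^2\rangle&\equiv-q_0\rho,&\langle AB^2\rangle&\equiv-\langle ALA\rangle-q_0\langle A\rangle.
\end{aligned}\tag{4.4}$$

Varying $L$ by $c_1L^{-1}A+c_2BL^{-1}+c_0L^{-1}$ gives

$$c_1\langle AD_L\rangle+c_2\langle D_LB\rangle+c_0\langle D_L\rangle=-\rho\,\Omega.$$

The three terms on the left are

$$\begin{aligned}
\langle AD_L\rangle&\equiv\langle A^2B+p_1A^2+q_1AB+p_2ALA+q_2ALB+U_1A\rangle,\\
\langle D_LB\rangle&\equiv\langle AB^2+p_1AB+q_1B^2+p_2ALB+q_2BLB+U_1B\rangle,\\
\langle D_L\rangle&\equiv\langle AB+p_1A+q_1B+U_1\rangle.
\end{aligned}$$

By the table, $\langle ALB\rangle$ and $\langle AB\rangle$ cancel. Substituting (4.4) and the last three rows of the table leaves

$$\rho\,\Omega\equiv\epsilon_1\langle ALA\rangle+\epsilon_2\langle BLB\rangle+\dot p_0\langle A\rangle+\dot q_0\langle B\rangle+\dot U_0\,\rho. \tag{4.5}$$

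*Step 4: variations with two resolvents.* Put $G=(A+x)^{-1}$ and $\tilde G=(B+z)^{-1}$. The trace of a word times $G$ or $\tilde G$ lies in $\mathcal O$.

Vary $A$ by $w=L^{-1}fG$, with $f=1$ or $f=AL$. Since $GA^2=A-x+x^2G$,

$$\tau(D_Aw)=\langle f(A-x)\rangle+(x^2+p_0)\,\tau(w)+\tau(B'fG).$$

The right side of (2.1) is $-t\,\tau(w)\tau(G)$, with an additional term $t\rho\,\tau(LG)$ when $f=AL$. The terms in $\tau(w)$ cancel, by the critical point equation $x^2+p_0+t\,\tau(G)=0$. Varying $B$ by $\tilde GfL^{-1}$, with $f=1$ or $f=LB$, works in the same way. We obtain

$$\begin{aligned}
\langle A\rangle&=x\rho-\tau(B'G),&\langle ALA\rangle&\equiv t\rho\,\tau(LG),\\
\langle B\rangle&=z\rho-\tau(A'\tilde G),&\langle BLB\rangle&\equiv t\rho\,\tau(L\tilde G).
\end{aligned}\tag{4.6}$$

Hence $\Omega=\sigma_1\rho+\sigma_0$, where

$$\sigma_1=t\,(c_0+c_1x+c_2z),\qquad\sigma_0=-tc_1\tau(B'G)-tc_2\tau(A'\tilde G)$$

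both lie in $\mathcal O$. Since $x$ and $z$ are critical points, (4.3) gives

$$\dot H=\dot U_0+\dot p_0x+\dot q_0z+\sigma_0+t\epsilon_1\tau(LG)+t\epsilon_2\tau(L\tilde G). \tag{4.7}$$

By (4.6) and (4.7), equation (4.5) becomes $\rho\,(\Omega+\sigma_0-\dot H)\equiv0$. Multiplying by $\sigma_1$ gives $(\Omega-\sigma_0)(\Omega+\sigma_0-\dot H)\equiv0$, that is,

$$\Omega^2-\dot H\,\Omega\in\mathcal O. \tag{4.8}$$

*Step 5: the simple zero.* At $t=0$, $H$ is the value of $V$ at its critical point near the origin on the plane $\ell_u=0$. At $u_j$, the restriction of $m$ to the span of $r,r_-$ is diagonal, with nonzero entries $2\nu(u_j)$ and $2\nu(u_j-\eta)$. Therefore $m^{-1}(\lambda_u,\lambda_u)\neq0$, and

$$H|_{t=0}=\frac{\mu^2}{2\,m^{-1}(\lambda_u,\lambda_u)}+O(\mu^3).$$

Since $\mu$ has a simple zero at $u_j$, so does $\dot H|_{t=0}$. ∎

Equation (4.8) has the form of the one-matrix loop equation, with $H$ as the potential.

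### 4.2 The spectral curve

We now prove Theorem 1.

*Construction of $\Sigma_t$.* Choose small discs about the $u_j$, together with their translates by $-\eta$. Remove from $E$ the concentric discs of half the radius. For small $t$, the solutions of (3.6) near $\mathcal C$ form a smooth double cover of the remainder, with twelve simple branch points.

On this cover, $\phi=\partial_uS|_x$ is meromorphic. By Lemma 4 and Section 3.2, its only poles are nine triple poles, whose principal parts do not depend on $t$.

For each $j$ the cover has four boundary annuli. By Section 3.2, two of them can be filled by discs over which $\phi$ extends. We join the other two, around $P_j$ and $Q_j$, by the curve

$$(\phi-\phi^+(u))\,(\phi-\phi^-(u))=0$$

over the disc about $u_j$. By Proposition 6, its coefficients are holomorphic and its discriminant has two zeros. These are distinct for $t\ne0$, since otherwise $\phi^+-\phi^-$ would extend holomorphically and have zero integral. The inserted curve is therefore an annulus.

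The resulting surface $\Sigma_t$ has genus $7+6=13$. The gluing maps are translations in $u$, so $du$ is a holomorphic differential. It has $24$ simple zeros, at the branch points.

*Part 1.* At each zero of $du$, the squared difference of the two branches of $\phi$ has a simple zero in $u$. On the handles we have just proved this. At the other twelve points it follows by continuity from $t=0$, where the difference of the branches is $\pm\frac43\frac d{du}(\Delta^{3/2}/h^2)$.

So $\psi=d\phi/du$ has $24$ simple poles and nine poles of order four. Thus $\deg\phi=27$ and $\deg\psi=60$.

At the pole over a flex $e$, we have $\phi\sim k_e(u-e)^{-3}$, with $k_e=\pm\frac83\Delta^{3/2}/(h')^2$. There $\phi/\psi$ is a local coordinate, and $\phi^4/\psi^3$ takes the value $-k_e/27$. By (G2) these values separate the nine poles. The map to the normalised image of $(\phi,\psi)$ therefore has degree one, which proves part 1.

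*Part 2.* We have shown that $\phi=\sum t^k\phi_k$ has meromorphic coefficients on $\mathcal C$ and satisfies the following conditions.

- **(R1)** We have $\phi_0\,du=d(I+g)$ and $\phi_1\,du=d\log\big((\nu+x)/\mu\big)$. For $k\geq2$, $\phi_k\,du$ is exact, with poles only at the ramification points and at the $P_j,Q_j$.
- **(R2)** Every coefficient of $\phi^++\phi^-$ and of $(\phi^+-\phi^-)^2$ is holomorphic in $u$ at each $u_j$. The same holds at each zero of $\Delta$, where $\phi^\pm$ denote the two local branches.

Suppose that two solutions first differ at order $k\geq2$, by a function $\delta$. By (R2), both $\delta^++\delta^-$ and $(\phi_0^+-\phi_0^-)(\delta^+-\delta^-)$ are holomorphic. Hence $\delta\,du$ is regular at the ramification points, and has at most simple poles at the $P_j,Q_j$. An exact differential with at most simple poles is zero, so $\delta=0$.

The same argument determines the principal parts of $\phi_k\,du$ from lower orders. It therefore also gives a recursion for $\phi$.

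*Part 3.* The function $f(u)=\tau\log(\ell_u/\mu(u))$ is single-valued and holomorphic on $E$ outside the discs about the $u_j$. On a circle about $P_j$, the sum $tf+\mathcal S+t\log\mu$ lies in $\mathcal O$, by (4.1). Applying the residue theorem to $\wp(u'-u)f(u')\,du'$ gives, for $u$ outside the discs,

$$W(u)=\frac{\mu'(u)}{\mu(u)}+\frac1{2\pi i\,t}\sum_{j=1}^6\oint_{P_j}\wp(u'-u)\,\big(\mathcal S(u')+t\log\mu(u')\big)\,du'. \tag{4.9}$$

Here $\mathcal S$ may be any primitive of $\phi\,du$ along the circle. This completes the proof of Theorem 1. ∎

## 5 Planar moments and free energy

### 5.1 Generic potentials

Fix a generic $V$, and let $t$ range over a small disc not containing $0$. Consider

$$\omega=(\partial_t\phi)|_u\;du.$$

This differential is well defined on $\Sigma_t$, because the gluing translations do not depend on $t$. It is regular at the poles of $\phi$, whose principal parts are constant. Near a branch point $u=b(t)$, the function $\phi$ is holomorphic in $\sqrt{u-b(t)}$ and $t$, so $\omega$ is regular there too. Thus $\omega$ is holomorphic.

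Choose seven $a$-cycles of $\mathcal C$ that avoid the special points, and add the six circles about the $P_j$. Together they form a system of $a$-cycles $\Gamma_1,\dots,\Gamma_{13}$ on $\Sigma_t$. By (R1), each $\oint_{\Gamma_i}\phi\,du$ is affine in $t$. Hence **the $a$-periods of $\omega$ are constant.**

**Proposition 7.** *The coefficients of $F$, with one normalised to $1$, lie in a finitely generated field extension $K$ of $\mathbb C(t)$ that is closed under $\partial_t$.*

*Proof.* Expanding $F(\phi,\psi)=0$ at a pole gives a linear system for the coefficients of $F$. The system is holomorphic in $t$, and its solution space has dimension one. The normalised coefficients are therefore meromorphic in $t$. Let $K_0$ be the field they generate over $\mathbb C(t)$.

The curve $F=0$ is geometrically irreducible over $K_0$, of genus $13$. Choose over $K_0$ a basis $\omega_1,\dots,\omega_{26}$ of differentials of the second kind modulo exact ones, with the first thirteen holomorphic. Let $K$ be generated over $K_0$ by the periods $\oint_{\Gamma_i}\omega_j$.

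A holomorphic differential is determined by its $a$-periods. So $\omega$ is a $K$-linear combination of $\omega_1,\dots,\omega_{13}$. Since $du=d\phi/\psi$, both $\chi=\omega/du$ and $d\chi/du$ lie in $K(\phi,\psi)$.

Write $F=\sum F_{ij}\phi^i\psi^j$. Differentiating $F=0$ at fixed $u$ gives

$$\sum_{i,j}(\partial_tF_{ij})\,\phi^i\psi^j=-F_\phi\,\chi-F_\psi\,\frac{d\chi}{du}\ \in K(\phi,\psi).$$

The normalised monomial is absent from the left side. The remaining monomials are linearly independent on the curve, because $F$ is irreducible. The $\partial_tF_{ij}$ are thus the unique solution of a linear system over $K$. Hence $\partial_tK_0\subset K$.

Finally, differentiate $\omega_j$ at fixed $\phi$. The result is defined over $K$. It has no residues, since its integrals around small loops are derivatives of zero. It is therefore a $K$-linear combination of the $\omega_l$ plus an exact differential. So the derivatives of the periods also lie in $K$. ∎

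Every function algebraic over $K$ is D-algebraic, because its derivatives are algebraic over $K$ and $K$ has finite transcendence degree.

At a pole over $e$, the expansions of $\phi$ and of $u-e=\int d\phi/\psi$ in the coordinate $\phi/\psi$ have coefficients algebraic over $K$. The same therefore holds for the Laurent expansion of $\phi$ in $u-e$. Appendix A recovers all $\tau(X_i)$ and $\tau(X_iX_j)$ from these Laurent coefficients. These moments are thus algebraic over $K$.

The loop equations give $\tau(m(X,X))+\tau(T(X,X,X))=3t$. Since $\mathcal F$ depends on $t$ and $T$ only through $\sqrt t\,T$, it follows that

$$6t^2\,\partial_t\mathcal F=\tau(m(X,X))-3t.$$

Hence $\mathcal F$ is D-algebraic as well.

### 5.2 Arbitrary potentials

We now prove Theorem 2. Let $f$ be a series in $t$ with coefficients polynomial in $(m^{-1},T)$. Let $\mathcal Z_d$ be the set of couplings at which the monomials of degree at most $d$ in $t,f,f',\dots,f^{(d)}$ are linearly dependent. This set is algebraic: it is defined by the maximal minors of the matrix of Taylor coefficients of those monomials.

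Take for $f$ the free energy, or a moment of degree at most two. By Section 5.1, the union of the $\mathcal Z_d$ contains all generic potentials. These cannot be covered by countably many proper algebraic sets, so some $\mathcal Z_d$ is the whole coupling space. This proves D-algebraicity for all couplings, with uniform bounds.

Since the minors vanish identically, $\mathcal F$ also satisfies a differential equation with coefficients rational in $t$ and the couplings. Choose one of least total degree in $\mathcal F$ and its derivatives, and differentiate it with respect to a cubic coupling $c$. By minimality, this gives a nontrivial, possibly inhomogeneous, linear differential equation for $\partial_c\mathcal F$ over the differential field generated by $\mathcal F$. So

$$\tau(\partial_cV)=-t\,\partial_c\mathcal F$$

is D-algebraic over the field of rational functions of $t$ and the couplings. Its minors then vanish identically for some $d$, and it is D-algebraic at every value of the couplings. This covers all moments of degree three.

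For the last assertion, consider the six-vertex potential of [6, 7] at the ice point,

$$V=\tfrac12X_1^2+X_2X_3-e^{i\pi/6}X_1X_2X_3-e^{-i\pi/6}X_1X_3X_2.$$

Integrating out $X_1$ leaves $X_2X_3-\frac12(X_2X_3)^2-X_2^2X_3^2$. Thus $2t\,\partial_t\mathcal F$ counts rooted planar quartic Eulerian orientations by vertices. Bousquet-Mélou and Elvey Price proved that this series is not D-finite [14, Theorem 1.1].

By the same argument with minors, the couplings at which $\mathcal F$ satisfies a linear equation of order and degree at most $d$ form an algebraic set. The example shows that this set is proper for every $d$. ∎

## 6 Discussion

For a generic cubic potential, we have found a family of boundary conditions on which the loop equations can be solved. The solution depends on an elliptic curve $E$ and a translation $\eta$. These are the two moduli of the cubic interaction that are absent when it is a sum of cubes.

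Several questions remain open. We have not treated moments of degree above three, the resolvent of an arbitrary linear form, or the critical behaviour. It would also be useful to follow $\Sigma_t$ through the singular limit that leads to the Potts curve of [1].

The degree $27$ of $\phi$ suggests a relation with the lines on the noncommutative cubic surfaces of Etingof and Ginzburg [15], in the spirit of Ferrari's proposal relating multi-matrix models to Calabi–Yau threefolds [16]. We have neither used nor proved such a relation. It might lead to differential equations small enough to be written out.

## A Asymptotics at the poles

**Lemma 8.** *For generic $V$, the series $t\,\tau(X_i)$ and $t\,\tau(X_iX_j)$ are linear combinations, with constant coefficients, of $1$, $t$ and the Laurent coefficients of $\phi$ at its nine poles.*

*Proof.* Near a flex $e$, fix a holomorphic admissible pair $(y_0,y_0')$ and use the line $(y_0+sr,\,y_0'-sr)$. By the proof of Lemma 4, the polar branch $x_0(u)$ of $\mathcal C$ corresponds to a function $s_0(u)$ with a simple pole at $e$.

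Choose $n$ with $[n,r]\ne0$ and $T(r,r,n)\neq0$ at $e$, and put

$$\theta=\frac{[n,\cdot]}{[n,r]},\qquad\theta'=\frac{T(r,\cdot,n)}{T(r,r,n)},\qquad R=\theta(X-y_0),\qquad R'=\theta'(X-y_0').$$

Expanding the logarithms gives

$$S_n=I+g+t\,c(u)+t\sum_{k\geq1}\frac{\tau\big(R^k-(-R')^k\big)}{k\,s^k},$$

where $c$ is holomorphic and independent of $t$ and $s$.

For $s=s_0+\delta$, we have $I=I(u,x_0)+x_0\delta^2+h\delta^3/3$, with $x_0(e)\neq0$. So the critical point has $\delta=O(s_0^{-2})$. By Proposition 5, after absorbing a constant into $c$,

$$\mathcal S-\mathcal S_0=t\,c(u)+\frac{t\,\tau(R+R')}{s_0}+\frac{t\,\tau(R^2-R'^2)}{2s_0^2}+O\big((u-e)^3\big).$$

The coefficient of $u-e$ determines $\tau$ on the linear form $\theta+\theta'$, taken at $u=e$. Once all first moments are known, the coefficient of $(u-e)^2$ determines $\tau$ on $\theta^2-\theta'^2$.

Since $\tau$ is a trace, quadratic forms may be treated as commutative. The loop equations $\tau(D_a)=0$ express $\tau$ on the three-dimensional space $\mathcal N=\{T(a,X,X):a\in\mathbb C^3\}$ through first moments. It remains to show, as $e$ and $n$ vary, that the forms $\theta+\theta'$ span all linear forms, and that the forms $\theta^2-\theta'^2$ span all quadratic forms modulo $\mathcal N$.

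Both spans are invariant under the Heisenberg group generated by the cyclic permutation of coordinates and $\operatorname{diag}(1,e^{2\pi i/3},e^{4\pi i/3})$, since this group preserves $T$. Both target spaces are three-dimensional with nontrivial central character, and hence irreducible. It therefore suffices to find one nonzero element in each.

Take the flex $r=(1,-1,0)$, and put

$$\lambda=T(r,r,\cdot)=\gamma(X_1+X_2)-(\alpha+\beta)X_3.$$

Testing on the basis $b=r_-,r,n$ shows that

$$T(r,a,b)=\lambda(a)\theta(b)+\theta'(a)\lambda(b).$$

As a commutative form, $T(r,X,X)=(X_1-X_2)\lambda$. Hence $\theta+\theta'=X_1-X_2\neq0$.

The form $\theta-\theta'$ vanishes at $r$, so it is even under $X_1\leftrightarrow X_2$. The points $r_-,r,r_+$ are distinct and collinear, with $\theta'(r_+)=0$ and $\theta'(r)=1$. So $\theta'(r_-)\ne0$, whereas $\theta(r_-)=\lambda(r_-)=0$. Thus $\theta-\theta'$ is not a multiple of $\lambda$.

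It follows that $\theta^2-\theta'^2$ is odd under $X_1\leftrightarrow X_2$ and is not a multiple of $(X_1-X_2)\lambda$. The latter form spans the odd part of $\mathcal N$. Therefore $\theta^2-\theta'^2\notin\mathcal N$. ∎

## B Genericity

Fix $T$ as in Section 2.2. We check that (G1) and (G2) hold outside a proper algebraic set of $m$.

At a flex, $T(r,r,\cdot)=\kappa\lambda_u$ for some scalar $\kappa$. Evaluating (2.3) on the plane $\ell_u=0$ gives

$$\Delta=m(r,\tilde r)^2,\qquad\tilde r=\tfrac12r-\kappa r_-\neq0.$$

So for generic $m$, none of $\Delta(u)$, $\mu(u)$ and $\mu(u+\eta)$ vanishes at a flex.

The symmetric tensors $r\cdot\tilde r$ of two different flexes are not proportional. Otherwise the second flex would lie on the line through $e$ and $e\pm\eta$, where $e$ is the first, and this contradicts $3\eta\notin\Lambda$. The nine values in (G2) are therefore distinct polynomials in $m$.

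Away from the flexes, $r_-,r,r_+$ form a basis. So $\nu(u)$, $\mu(u)$ and $\mu(u+\eta)$ are independent linear functions of $m$. Any coincidence forbidden by (G1) forces two of them to vanish at the same $u$. This is a one-parameter family of conditions of codimension two, which a generic $m$ avoids.

Off these loci, the hypersurfaces $\mu=0$ and $\Delta=0$ in the space of pairs $(u,m)$ are smooth. Generic smoothness of their projections to $m$ shows that the zeros in $u$ are simple for generic $m$.
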